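# Arc Consistency Is the Exact Limit of Efficient Relational Learning for Decisive Linear Classifiers, under Subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive pair says that two examples have different labels and withholds the labels. Li, Han, Jiang and Gao [NeurIPS 2026] studied this signal when computation is free. We ask what it, and every other finite set $\mathcal R$ of relations on finitely many labels, allows in polynomial time. The learner sees noiseless tuples from an arbitrary distribution and may output any classifier. It is scored by the fraction of fresh tuples on which its labels satisfy the stated relation. The target is a linear classifier with polynomially bounded integer weights that is *decisive* on the data: the winning score is at least twice the magnitude of every other score.

We define a constant $\alpha(\mathcal R)$ from the arc-consistency relaxation of $\mathcal R$. For every fixed $\varepsilon>0$, a polynomial-time learner achieves $\alpha(\mathcal R)-\varepsilon$. If Learning with Errors (LWE) is hard for time $2^{n^b}$ for every $b<1$, none achieves $\alpha(\mathcal R)+\varepsilon$. Under the same assumption, every signal falls into one of three explicit classes: learnable in fully polynomial time, learnable in polynomial time only at each fixed accuracy, or blocked at a constant below one. Oriented pairs belong to the first class. Unoriented pairs have threshold $1/2$, the value of coin flipping. Without decisiveness, the lower bounds persist and the algorithms take quasi-polynomial time.

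## 1 Introduction

Since Gold [1967], inductive inference has compared forms of supervision by what they make learnable. Angluin [1980] characterized identification from positive examples, and Kleinberg and Mullainathan [2024] showed that generation from them is possible for every countable class of infinite languages.

Li et al. [2026a] recently added a relational signal: a pair of examples with opposite labels, given in no particular order. Their aim was to measure the worth of the withheld orientation. Their general learners are information-theoretic, and they leave effective procedures open.

An unoriented pair is one signal among many. Others are must-link and cannot-link constraints, implications, multiple-instance bags and label proportions. Each replaces labels by a constraint on labels. How much of a learning problem that is easy with labels remains easy with constraints?

**Efficient learning from relational signals.** We study this question in the distribution-free PAC model, with linear classifiers on $\{\pm1\}^d$ as targets. The *value* of a classifier is the probability that its labels satisfy a fresh constraint. This asks for less than identification, and it ignores symmetries such as the global flip that contrastive pairs cannot detect. With unbounded time, $O(\varepsilon^{-1}d\log d)$ observations give value $1-\varepsilon$ for every signal, by Occam's razor. All the obstacles below are therefore computational.

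### 1.1 Our main results

The signal $\mathcal R$ is fixed, weights are polynomially bounded integers, and targets are decisive unless we say otherwise. The algorithms are unconditional. The lower bounds use subexponential LWE (Assumption 3.7), and they hold for noiseless data and arbitrary output classifiers.

**(1) The exact threshold of every signal.** Value $\alpha(\mathcal R)-\varepsilon$ is achievable in polynomial time for every fixed $\varepsilon>0$ (Theorem 4.3). Value $\alpha(\mathcal R)+2^{-(\log d)^{1-\zeta}}$ is not, for any fixed $\zeta\in(0,1)$ (Theorem 5.1). The constant $\alpha(\mathcal R)$ is a finite-dimensional min-max that does not involve $d$.

**(2) A trichotomy.** Value $1-\varepsilon$ is achievable in time $\mathrm{poly}(d,1/\varepsilon)$ exactly when a bounded number of rounds of arc consistency decides satisfiability for $\mathcal R$. It is achievable in polynomial time for each fixed $\varepsilon$ exactly when unrestricted arc consistency decides it. For all other signals, $\alpha(\mathcal R)<1$ (Theorem 6.2).

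| Signal | $\alpha$ | Value $1-\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$? |
|---|---|---|
| Oriented pairs | $1$ | yes |
| Multiple-instance bags of fixed size | $1$ | yes |
| Must-link pairs and labelled points | $1$ | no |
| Unoriented contrastive pairs | $1/2$ | no |
| Label proportions in bags of two | $1/2$ | no |
| Cannot-link pairs with $\kappa$ classes | $1-1/\kappa$ | no |
| Exactly one positive among $r\ge2$ | $(1-1/r)^{r-1}$ | no |

**(3) Signals that hide every label.** Suppose every relation allows every label at every position, as an unoriented pair does. Then the best polynomial-time value is attained, up to any fixed $\varepsilon$, by a classifier that ignores its input. This holds with or without decisiveness (Corollary 6.3).

**(4) Ordinary linear classifiers.** Without decisiveness, value $\alpha(\mathcal R)-\varepsilon$ is achievable in time $d^{O_\varepsilon(\log d)}$. Value $1-\varepsilon$ is achievable in time quasi-polynomial in $d/\varepsilon$ exactly for the first class of the trichotomy (Corollary 6.4).

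### 1.2 Technical overview

**Algorithms: propagation without a graph.** Arc consistency passes information between constraints that share a variable. Sampled constraints may never share a point. We instead learn one linear functional on polynomials in the unknown weights. A label is excluded at a point if this functional certifies that its share of the score is small. Certificates may carry a sum-of-squares denominator, which lets us multiply them along a fresh constraint. Each point can then compute its own sequence of surviving labels.

**Hardness: removing the last errors.** We take an instance that is far from satisfiable but satisfiable on every subtree. Each observation presents one of its constraints, with a satisfying tuple encrypted under LWE. A low-degree polynomial decrypts all but a few exceptional ciphertexts. These exceptions would ordinarily become label noise. Inside a ball around each of them, our target uses a true local solution instead. A second ciphertext controls the parity of the ball's radius, so that no ball boundary cuts the presented constraint.

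## 2 Related Work

**Learning in the limit.** Li et al. [2026a] characterize contrastive identification and uniform contrastive generation. Li et al. [2026b] characterize generation from positive data. Theorem 4.1 keeps the adversarial streams of this literature and bounds both time and mind changes polynomially. Its conclusion concerns satisfying constraints, not naming the target.

**Aggregate labels.** The closest computational results concern label proportions. For bags of size at most two, Saket [2021] gives a $2/5$-approximation for halfspaces. Saket [2022] proves that exceeding $4/9$ by a constant is NP-hard when the output is a function of constantly many halfspaces. Guruswami and Saket [2023] treat restricted Boolean formulas, and Makhija and Saket [2024] rule out boosting. These lower bounds restrict the output or the method. We know of no earlier classification of all signals with matching bounds for unrestricted outputs.

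**Hardness of learning halfspaces.** Diakonikolas et al. [2022] and Tiegel [2023] derive hardness of learning *noisy* halfspaces from lattice problems. We borrow their idea of computing a periodic function by a low-degree polynomial on the bulk of a distribution. We also use the rational approximation of the sign function [Newman, 1964, Beigel et al., 1995], which Klivans et al. [2004] applied to learning. Our balls of varying radius are inspired by low-diameter decompositions [Linial and Saks, 1993].

**Constraint satisfaction.** Width one is due to Feder and Vardi [1998]; see also Dalmau and Pearson [1999]. What we call bounded depth is equivalent to finite duality and to first-order definability [Nešetřil and Tardif, 2000, Larose et al., 2007, Atserias, 2008]. Relaxations are known to give optimal approximations for explicit instances under the Unique Games Conjecture [Raghavendra, 2008], and for constant-time algorithms [Yoshida, 2011]. Kun et al. [2012] connect width one to robust satisfiability. Our algorithm builds on moment relaxations [Lasserre, 2001] and reweighting by sums of squares [Barak et al., 2017].

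## 3 Preliminaries

**Setting.** The label set is $A=\{0,\dots,\kappa-1\}$, with $\kappa\ge2$. A *signal* $\mathcal R$ is a finite nonempty set of nonempty relations on $A$. Let $r\ge2$ bound their arities. Constants may depend on $\mathcal R$, and $\log$ has base two.

**Definition 3.1** (Targets and observations)**.** A *target* is $w=(w_a)_{a\in A}$ with $w_a\in\{-d,\dots,d\}^d$. It gives $x\in\{\pm1\}^d$ the label $a$ if $w_a\cdot x>w_b\cdot x$ for all $b\ne a$. It is *decisive* on $x$ if also $w_a\cdot x\ge2|w_b\cdot x|$ for all $b\neq a$, which forces $w_a\cdot x\ge1$.

An *observation* $(R;x_1,\dots,x_\rho)$ consists of a relation $R\in\mathcal R$ of arity $\rho$ and $\rho$ points. It is *valid* if every $x_i$ has a label and the tuple of labels lies in $R$. It is *decisive* if $w$ is decisive on every $x_i$.

Padding reduces any polynomial weight bound to the bound $d$. For $\kappa=2$, targets are halfspaces.

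**Definition 3.2** (Learners)**.** A *classifier* is a possibly randomized circuit $f:\{\pm1\}^d\to A$, evaluated with fresh coins each time. Its *value* under a distribution $\mathcal D$ of observations is $\Pr[(f(x_1),\dots,f(x_\rho))\in R]$.

A learner *achieves* $v$ if the following holds for all large $d$ and every $\mathcal D$ supported on valid decisive observations of one target. Given independent samples from $\mathcal D$, with probability at least $2/3$ it outputs a classifier of value at least $v$. We add "for ordinary targets" when decisiveness is not promised.

**Definition 3.3** (Instances)**.** An *instance* $I$ is a finite set of variables with a finite list of constraints $(R;v_1,\dots,v_\rho)$. Paths and cycles are taken in its incidence multigraph, and their *length* is the number of constraints they use. A repeated variable in a constraint is thus a cycle of length one.

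Let $\mu$ be a distribution on the constraints. Give each variable $v$ a distribution $p_v$ on $A$, draw a constraint from $\mu$, and draw the label at each position $i$ independently from $p_{v_i}$. Write $\mathrm{opt}(I,\mu)$ for the maximum over $(p_v)$ of the probability of satisfaction.

If $\mu$ has full support, then $\mathrm{opt}(I,\mu)=1$ exactly when $I$ is satisfiable: choose each label from the support of an optimal $p_v$.

**Definition 3.4** (Arc-consistency value)**.** The variables of the instance $\mathcal P$ are the nonempty subsets of $A$. Its constraints are all $(R;B_1,\dots,B_\rho)$ such that $R\cap\prod_iB_i$ projects onto every $B_i$. Put
$$\alpha(\mathcal R):=\min_\mu\ \mathrm{opt}(\mathcal P,\mu).$$
The signal has *width one* if $\mathcal P$ is satisfiable, or equivalently if $\alpha(\mathcal R)=1$.

Grid search finds $\alpha(\mathcal R)$ to within $\varepsilon$, together with an $\varepsilon$-optimal $\mu$, in time $\mathrm{poly}(1/\varepsilon)$.

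**Definition 3.5** (Bounded depth)**.** An *$L$-chain* is a sequence $A\supseteq S_0\supseteq\dots\supseteq S_L\ne\varnothing$. A constraint whose variables carry $L$-chains is *$L$-consistent* if, for every $j<L$ and every $i$, each label in $S_{j+1}(v_i)$ is the $i$th entry of a tuple in $R\cap\prod_lS_j(v_l)$. An instance is $L$-consistent if some choice of chains makes all its constraints so. The signal has *bounded depth* if, for some $L$, every $L$-consistent instance is satisfiable.

The constant chains $S_j(B)=B$ make $\mathcal P$ $L$-consistent for every $L$. So bounded depth implies width one.

**Lemma 3.6** (Trees)**.** *A cycle-free $L$-consistent instance is satisfiable if all its variables are within distance $L$ of one root.*

*Proof.* Label the root from its set $S_L$ and work outwards. A label from $S_{L-i}$ at depth $i$ extends through each child constraint to labels from $S_{L-i-1}$. Unary constraints at depth less than $L$ are satisfied automatically. To include those at depth $L$, we adopt the following convention here and wherever the lemma is used: a variable that carries a unary constraint counts as one step farther from the root. □

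**Assumption 3.7** (Subexponential LWE)**.** There are an efficiently computable, polynomially bounded modulus $q=q(n)\to\infty$ and an efficiently samplable integer noise $e$, always of magnitude $o(q)$, with the following property. Let $s$ be uniform in $\mathbb Z_q^n$. For every $b<1$, no randomized algorithm running in time $2^{n^b}$ has advantage $1/10$, for all large $n$, in distinguishing samples $(u,\langle u,s\rangle+e)$, with $u$ uniform, from uniform samples in $\mathbb Z_q^{n+1}$.

LWE is due to Regev [2009]. This form follows from the assumption used by Diakonikolas et al. [2022]. Take $q=\Theta(n^2)$ and truncate their Gaussian noise of width $\Theta(\sqrt n)$ at $n$. This changes each sample by $2^{-\Omega(n)}$ in total variation.

## 4 Algorithms: Propagation without a Graph

This section proves that any constant number of rounds of arc consistency can be learned. Omitted proofs are in Appendix A.

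**Theorem 4.1** (Online propagation)**.** *For every fixed $L\ge1$, a deterministic online algorithm maintains a map $x\mapsto(S_0(x),\dots,S_L(x))$ with the following properties on every stream of valid decisive observations of one target.*

*(a) Processing an observation, or evaluating the map, takes time $d^{O(1)}$.*

*(b) The map is updated at most $d^{O(1)}$ times.*

*(c) If an observation causes no update, the map assigns $L$-chains to its points and makes it $L$-consistent.*

### 4.1 Certificates with denominators

Put $\beta=\kappa r$ and define
$$\delta_j=\frac{\beta^{j-L}}{2\kappa},\qquad t_0=0,\qquad t_{j+1}=\beta t_j+r,\qquad T=\kappa t_L .$$
Fix an integer $m$ with $2\beta4^{-m}\le\delta_0$. All of these are constants. Let
$$\theta=\frac1{1+d^m},\qquad \xi_j=\frac{(5\beta)^{j-L}\,\theta^{T+1}}{8\kappa}.$$

Let $y=(y_a)_{a\in A}\in\mathbb R^{\kappa d}$ be formal weights, and let $z_t=(1,y)^{\otimes mt}$. Define two convex sets of polynomials in $y$:
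$$\mathcal K_t=\{z_t^\top Gz_t:G\succeq0,\ \operatorname{tr}G=1\},\qquad \mathcal K_t^+=\theta^t+(1-\theta^t)\mathcal K_t\subseteq\mathcal K_t.$$
Both contain $1$. Tensoring Gram matrices gives $\mathcal K_s\mathcal K_t\subseteq\mathcal K_{s+t}$, and hence $\mathcal K^+_s\mathcal K^+_t\subseteq\mathcal K^+_{s+t}$. In particular, both families increase with $t$.

For a point $x$, put
$$p_{x,a}=\frac\theta\kappa\bigl(1+(y_a\cdot x)^{2m}\bigr),\qquad P_x=\sum_ap_{x,a}.$$
Since $\|x\|^2=d$, both $\kappa p_{x,a}$ and $P_x$ lie in $\mathcal K_1^+$. For an observation, put
$$p_{\bar a}=\prod_ip_{x_i,a_i}\quad(\bar a\in A^\rho),\qquad C=\delta_0\prod_iP_{x_i}-\sum_{\bar a\notin R}p_{\bar a}.$$

The algorithm stores a linear functional $\Lambda$ on polynomials of degree at most $2m(T+r)$, with $\Lambda[1]=1$. We say that $\Lambda$ *passes* the observation if
$$\Lambda[Q]\ge-\xi_0\ \text{ for all }Q\in\mathcal K_{T+r},\qquad \Lambda[QC]\ge-\xi_0\ \text{ for all }Q\in\mathcal K_T.\tag{1}$$

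Let $S_0(x)=A$. For $1\le j\le L$, define
$$v_j(x,a)=\max_{M\in\mathcal K^+_{t_j}}\ \min_{Q\in\mathcal K_{T-t_j}}\Lambda\bigl[MQ(\delta_jP_x-p_{x,a})\bigr].$$
Compute this number to within $\xi_j$ by a fixed deterministic procedure. Put $a$ in $S_j(x)$ when the result is below $-2\xi_j$. Then
$$v_j(x,a)\ge-\xi_j\ \Longrightarrow\ a\notin S_j(x)\ \Longrightarrow\ v_j(x,a)\ge-3\xi_j.\tag{2}$$

**Lemma 4.2** (Propagation)**.** *If $\Lambda$ passes an observation, these sets form $L$-chains on its points and make it $L$-consistent.*

*Proof sketch.* Suppose every extension of a label uses a label already excluded at another point. Multiply the denominators $M$ of those exclusions and apply a union bound, written as a polynomial identity. This excludes the label at the next level. The full proof is in Appendix A, together with the perceptron argument that gives Theorem 4.1. □

### 4.2 Rounding

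**Theorem 4.3** (Achieving the threshold)**.** *For every signal $\mathcal R$ and fixed $\varepsilon>0$, a learner running in time $d^{O_\varepsilon(1)}$ achieves $\alpha(\mathcal R)-\varepsilon$ for decisive targets.*

*Proof.* We achieve $\alpha(\mathcal R)-4\varepsilon$ and rescale. Take $L=\lceil\beta/\varepsilon\rceil$, and let $U$ be the update bound of Theorem 4.1. Following Angluin [1988], feed samples to the algorithm until $\lceil\varepsilon^{-1}\ln(10(U+1))\rceil$ consecutive ones cause no update. By a union bound, with probability at least $0.9$ the final map makes a fresh observation $L$-consistent except with probability $\varepsilon$.

On such an observation, $\sum_i|S_j(x_i)|$ decreases at most $\beta$ times. Whenever it does not decrease from $j$ to $j+1$, the tuple $(R;S_j(x_1),\dots,S_j(x_\rho))$ is a constraint of $\mathcal P$. So for some $j<L$, this tuple is a constraint of $\mathcal P$ with probability at least $1-2\varepsilon$.

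Let $\mu$ be its conditional law, and let $(p_B)$ attain $\mathrm{opt}(\mathcal P,\mu)\ge\alpha(\mathcal R)$. Label $x$ by a draw from $p_{S_j(x)}$, or by $0$ if that set is empty. This classifier has value at least $\alpha(\mathcal R)-2\varepsilon$.

Restricting $(p_B)$ to a grid of constant size loses at most $\varepsilon$. Choosing among all levels $j$ and all grid points on a validation sample loses at most another $\varepsilon$, with probability at least $0.9$. □

## 5 Hardness: Hiding an Unsatisfiable Instance

Omitted proofs for this section are in Appendix B.

**Theorem 5.1** (The threshold is optimal)**.** *Suppose Assumption 3.7 holds. For every signal $\mathcal R$ and fixed $\zeta\in(0,1)$, no learner running in time $2^{(\log d)^{1+\zeta/32}}$ achieves $\alpha(\mathcal R)+2^{-(\log d)^{1-\zeta}}$, even for decisive targets.*

### 5.1 Lifts, selectors, and ciphertexts

The first tool is the random construction of Erdős [1959], as used by Feder and Vardi [1998].

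**Lemma 5.2** (Sparse lifts)**.** *Fix an instance $I_0$. Given $\mu$, $\varepsilon\in(0,1/2)$ and $g\ge1$, a randomized algorithm running in time $\varepsilon^{-O(g)}$ outputs, with probability at least $0.99$, a nonempty instance $I$ such that:*

*(a) some map from its variables to those of $I_0$ sends constraints to constraints;*

*(b) it has no cycle of length at most $g$;*

*(c) no assignment satisfies more than an $\mathrm{opt}(I_0,\mu)+\varepsilon$ fraction of its constraints.*

**Lemma 5.3** (Few balls span a forest)**.** *Suppose $I$ has no cycle of length at most $k(4N+1)$. Let $H$ be a set of at most $k$ variables, and let $Z_H=\{v:\operatorname{dist}(v,H)\le N\}$. Then the constraints contained in $Z_H$ form a cycle-free instance.*

A *selector* is a finite family $(F_z)$ of integer polynomials that are nonnegative everywhere. At a given input, it *selects $z$ with error $\gamma$* if $F_z\ge1$ and $\sum_{z'\ne z}F_{z'}\le\gamma F_z$. Its *norm* is the sum of the absolute values of all its coefficients. A selector indexed by $A$ with error at most $1/2$ provides decisive scores. The next lemma is the construction of Beigel et al. [1995].

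**Lemma 5.4** (Selectors for comparisons)**.** *Let $G_1,\dots,G_K$ be integer affine forms of norm at most $B$, where $B\ge2$, in variables ranging over $\{-1,0,1\}$. Every function of the bits $[G_i\ge0]$ has a selector that selects its value at every input with error $1/20$. Its degree is $O(K\log(2K)\log B)$, and the logarithm of its norm is $O(K\log(2K)\log^2B)$.*

**Ciphertexts.** Take $n$ large enough that $q\ge4\kappa$ and $|e|\le q/(4\kappa)$. To *encrypt* $a\in A$, draw a fresh LWE sample and subtract $\lfloor(a+\frac12)q/\kappa\rfloor$ from its last entry. For $X=(u,c)\in\mathbb Z_q^{n+1}$, define the integers
$$\lambda(X)=\sum_{i=1}^n(u_is_i\bmod q)+(-c\bmod q),\qquad J(X)=\lfloor\kappa\lambda(X)/q\rfloor .$$
Then $0\le J(X)<\kappa(n+1)$. If $X$ encrypts $a$, then $\lambda(X)\bmod q$ equals $\lfloor(a+\frac12)q/\kappa\rfloor-e$, which lies in $[aq/\kappa,(a+1)q/\kappa)$. Hence
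$$J(X)\equiv a\pmod\kappa.\tag{3}$$

Encode each entry of $X$ by $q$ indicator variables. For fixed $s$, the function $\lambda$ is a linear form of norm $n^{O(1)}$ in these variables. So each test $J(X)\ge i$ is one comparison in the sense of Lemma 5.4.

### 5.2 The hard distribution

Put
$$\delta=\zeta/8,\quad k=\lceil n^\delta\rceil,\quad b=\lceil n/k^3\rceil,\quad N=2k^3+1,\quad \varepsilon=2^{-\lceil n/k^7\rceil},\quad d=2^{\lceil n^{1-\delta/3}\rceil}.$$
Apply Lemma 5.2 to $\mathcal P$, with an $\varepsilon$-optimal $\mu$ and $g=k(4N+1)$. Suppose that it succeeds. We obtain an instance $I$ on a set $V$ with $\log|V|=O(n/k^3)$. No assignment satisfies more than an $\alpha(\mathcal R)+2\varepsilon$ fraction of its constraints.

The map to $\mathcal P$ makes $I$ $L$-consistent for every $L$. By Lemmas 5.3 and 3.6, applied componentwise, each $H\subseteq V$ with $|H|\le k$ has an assignment $\sigma_H:Z_H\to A$ satisfying all constraints contained in $Z_H$. Fix one for each $H$.

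A *configuration* $\mathbf X$ gives each $v\in V$ two elements $X_v,X'_v$ of $\mathbb Z_q^{n+1}$. Put
$$Y_v=\lambda(X_v)-\Bigl\lfloor\mathbb E_u\sum_i(u_is_i\bmod q)\Bigr\rfloor,\qquad\tau=q\bigl(\lceil n/\sqrt k\rceil+1\bigr).$$
Call $v$ *active* if $|Y_v|>\tau$, and *heavy* if $|Y_v|>2\tau$. The configuration is *good* if at most $k$ variables are active. The *radius* of $v$ is
$$\operatorname{rad}(v)=2\bigl\lfloor J(X'_v)/(\kappa b)\bigr\rfloor+\bigl[J(X'_v)\not\equiv0\bmod\kappa\bigr]\ \le\ N.$$

In a good configuration with heavy set $H$, call $v$ *covered* if $\operatorname{dist}(u,v)\le\operatorname{rad}(u)$ for some $u\in H$. Every heavy variable covers itself. Define
$$h(v,\mathbf X)=\begin{cases}\sigma_H(v)&\text{if }v\text{ is covered},\\ J(X_v)\bmod\kappa&\text{otherwise.}\end{cases}$$

**The sampler.** The following procedure uses LWE samples, but it does not need $s$.

1. Draw a uniform constraint $(R;v_1,\dots,v_\rho)$ of $I$, and take any $\bar a\in R$.
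2. Let $X_{v_i}$ encrypt $a_i$, and let every other $X_v$ encrypt $0$.
3. For $u\in V$, put $j_u=\min_i\operatorname{dist}(u,v_i)$. Let $X'_u$ encrypt $(j_u+1)\bmod2$, or $0$ if $j_u=\infty$.

**Lemma 5.5** (No noise)**.** *For large $n$ and every $s$, the configuration is good except with probability $e^{-n/2}$. Whenever it is good, $(h(v_i,\mathbf X))_i\in R$.*

*Proof.* Condition on the constraint. The variable $Y_v$ is within $q$ of the centered sum of $n$ independent terms in $[0,q]$. By Hoeffding's inequality, $v$ is active with probability at most $2e^{-2n/k}\le e^{-n/k}$. These events are independent for different $v$. So more than $k$ of them occur with probability at most $(|V|e^{-n/k})^{k+1}\le e^{-n/2}$.

When $j_u$ is finite, every $v_i$ is at distance $j_u$ or $j_u+1$ from $u$. By (3), $\operatorname{rad}(u)$ and $j_u$ have different parities, so they are unequal. Thus the ball of radius $\operatorname{rad}(u)$ around $u$ contains all of the $v_i$ or none.

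If all $v_i$ are covered, the constraint lies in $Z_H$ and $\sigma_H$ satisfies it. Otherwise none is covered, and their labels are $\bar a$ by (3). □

**Lemma 5.6** (The labels are linear)**.** *For large $n$, there is a map $\Psi(v,\mathbf X)\in\{\pm1\}^d$, computable in time $d^{O(1)}$ without $s$, with the following property. For every $s$, some target labels $\Psi(v,\mathbf X)$ decisively by $h(v,\mathbf X)$, for all $v$ and all good $\mathbf X$.*

*Proof sketch.* Given a small superset of $H$, few comparisons decide whether $v$ is covered. A weighted sum over all small sets concentrates on the supersets of $H$. An uncovered variable is not heavy, so few comparisons decrypt its label. The full proof is in Appendix B. □

*Proof of Theorem 5.1.* Write $\eta=2^{-(\log d)^{1-\zeta}}$. For large $n$ we have $\eta\ge2^{-n^{1-8\delta}}$, so $\varepsilon=o(\eta)$.

Suppose the learner exists. Given an oracle that is either LWE or uniform, build $I$ and run the sampler with that oracle. Give the learner the observations
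$$\bigl(R;\Psi(v_1,\mathbf X),\dots,\Psi(v_\rho,\mathbf X)\bigr),$$
and reject if it fails to return a classifier within its time bound. Using $O(\eta^{-2})$ fresh observations, estimate the classifier's value minus $\alpha(\mathcal R)$ to within $\eta/4$, with failure probability $0.01$. Accept if the estimate is at least $\eta/2$. The total time is $2^{O(n^{1-\delta/12})}$, because $(1-\delta/3)(1+\delta/4)\le1-\delta/12$.

Suppose the oracle is LWE. Conditioned on goodness, the observations are valid and decisive for one target, by Lemmas 5.5 and 5.6. This conditioning changes the whole experiment by $o(1)$ in total variation. So we accept with probability at least $2/3-0.02-o(1)$.

Suppose the oracle is uniform. Then $\mathbf X$ is independent of the constraint. For fixed $\mathbf X$, any classifier $f$ defines a random assignment $v\mapsto f(\Psi(v,\mathbf X))$. The variables in each constraint are distinct, so the value of $f$ is at most $\alpha(\mathcal R)+2\varepsilon$. We accept with probability at most $0.02$. This contradicts Assumption 3.7. □

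## 6 The Trichotomy

It remains to decide when the running time can be polynomial in $1/\varepsilon$. We use an instance $M_\ell$ due to Larose et al. [2007].

Its variables are the triples $(j,a,a')\in\{0,\dots,\ell\}\times A^2$. Triples with $j=0$ are identified when they have the same $a$. Triples with $j=\ell$ are identified when they have the same $a'$. For each $j<\ell$, each $R\in\mathcal R$, all $\bar a,\bar a'\in R$ and all $j_1,\dots,j_\rho\in\{j,j+1\}$, impose $R$ on the variables $(j_i,a_i,a'_i)$. We say that this constraint belongs to *gap* $j$.

The next lemma is a form of their theorem. Appendix C proves it for completeness.

**Lemma 6.1.** *If $M_\ell$ is satisfiable for some $\ell\ge1$, then $\mathcal R$ has bounded depth.*

**Theorem 6.2** (Trichotomy)**.** *For decisive targets, every signal falls under exactly one of the following cases. The negative statements use Assumption 3.7.*

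*(i) $\mathcal R$ has bounded depth. Then value $1-\varepsilon$ is achievable in time $\mathrm{poly}(d,1/\varepsilon)$. Moreover, a deterministic polynomial-time online learner violates only $d^{O(1)}$ observations of any valid decisive stream.*

*(ii) $\mathcal R$ has width one but not bounded depth. Then value $1-\varepsilon$ is achievable in time $d^{O_\varepsilon(1)}$, but not in time $2^{\operatorname{polylog}(d/\varepsilon)}$.*

*(iii) $\mathcal R$ does not have width one. Then $\alpha(\mathcal R)<1$, and it is the supremum of the constant values achievable in polynomial time. Value $1-\varepsilon$ is again not achievable in time $2^{\operatorname{polylog}(d/\varepsilon)}$.*

*Proof.* For (i), let $L\ge1$ witness bounded depth. Form the instance whose variables are all $L$-chains and whose constraints are all the $L$-consistent ones. It is $L$-consistent, so it has a solution $\varphi$. Compose $\varphi$ with the map of Theorem 4.1, using label $0$ where that map does not give a chain. This classifier satisfies every observation that causes no update. The stopping rule in the proof of Theorem 4.3 then gives the PAC learner.

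The claims about fixed accuracy in (ii) and (iii) follow from Theorems 4.3 and 5.1.

Finally, suppose $\mathcal R$ does not have bounded depth, and take $\ell=\kappa(n+1)$. By Lemma 6.1, $M_\ell$ is unsatisfiable. It has $O(n)$ constraints. For $0\le J<\ell$, let $h_J$ label $(j,a,a')$ by $a$ if $j\le J$, and by $a'$ otherwise. This respects the identifications and satisfies every constraint outside gap $J$.

Draw a uniform constraint, say of gap $j$, and let $X$ encrypt $(j+1)\bmod\kappa$. By (3), $J(X)\neq j$, so $h_{J(X)}$ satisfies the constraint. For each variable $v$, the label $h_{J(X)}(v)$ depends on one comparison. Lemma 5.4 gives it a selector of degree $O(\log n)$ and norm $2^{O(\log^2n)}$. The last step in the proof of Lemma 5.6 turns these selectors into a decisive target in dimension $d=2^{\lceil\log^3n\rceil}$, with a feature map that does not depend on $s$.

If the oracle is uniform, $X$ is independent of the constraint. Fix $X$ and a classifier, and give each variable its most likely label. This assignment violates some constraint, and the classifier produces that violating tuple with probability at least $\kappa^{-r}$. So every classifier has value at most $1-c/n$, for a constant $c>0$.

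Run the supposed learner with $\varepsilon=c/(2n)$, and test its output on $O(n^2)$ fresh observations. This distinguishes the two oracles in time $2^{\operatorname{polylog}n}$, a contradiction. □

**Corollary 6.3** (Hidden labels)**.** *Suppose Assumption 3.7 holds and every relation of $\mathcal R$ projects onto $A$ at every position. For both decisive and ordinary targets, the supremum of the constant values achievable in polynomial time is $\alpha(\mathcal R)$. Classifiers that ignore their input approach it.*

*Proof.* Let $\alpha_0$ be the min-max of Definition 3.4 with all $p_B$ required to be equal. Clearly $\alpha_0\le\alpha(\mathcal R)$. Restricting $\mu$ to the constraints $(R;A,\dots,A)$ gives the reverse inequality. A learner approaches $\alpha_0$ by estimating the frequency of each relation and choosing one distribution on $A$. Theorem 5.1 gives the matching bound. □

**Corollary 6.4** (Ordinary targets)**.** *For ordinary targets, value $\alpha(\mathcal R)-\varepsilon$ is achievable in time $d^{O_\varepsilon(\log d)}$. Under Assumption 3.7, value $1-\varepsilon$ is achievable in time $2^{\operatorname{polylog}(d/\varepsilon)}$ if and only if $\mathcal R$ has bounded depth.*

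*Proof.* An ordinary label depends on at most $\kappa^2$ comparisons. Lemma 5.4 gives a selector of degree $O(\log d)$ and norm $2^{O(\log^2d)}$. Mapping $x$ to its monomials of at most that degree, with padding, makes the target decisive in dimension $2^{O(\log^2d)}$. Now apply Theorems 4.3 and 6.2. Lower bounds for decisive targets also hold for ordinary ones. □

**Example 6.5** (The table in Section 1.1)**.**

- For oriented pairs and multiple-instance bags, $v\mapsto\max S_1(v)$ solves every $2$-consistent instance.
- For must-link pairs with binary labelled points, $B\mapsto\min B$ solves $\mathcal P$. A path of $2L$ equalities between opposite labels is $L$-consistent and unsatisfiable, so the depth is unbounded.
- The cannot-link and exactly-one signals fall under Corollary 6.3. Their values are $\max_p(1-\sum_ap_a^2)$ and $\max_t rt(1-t)^{r-1}$. Contrastive pairs are the case of two classes.
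- For label proportions in bags of two, the constraint $(\ne;A,A)$ gives $\alpha\le1/2$. Keeping singleton labels and rounding $A$ uniformly attains $1/2$.

## 7 Conclusion

For decisive linear classifiers, and under subexponential LWE, arc consistency determines both the accuracy that an efficient learner can reach from a relational signal and whether it can do so in fully polynomial time. For pairs, the orientation bit separates a polynomial mistake bound from the value of coin flipping.

Two questions remain. *(i)* For ordinary targets, we determine the polynomial-time threshold only for signals such as those of Corollary 6.3. A polynomial-time version of Corollary 6.4 for multiple-instance pairs would learn intersections of two halfspaces with polynomial weights. For that problem we know only quasi-polynomial algorithms [Klivans et al., 2004]. *(ii)* The exponent in Theorem 4.3 grows exponentially with $1/\varepsilon$, and we do not know the best dependence.

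## References

S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.*, 1954.

D. Angluin. Inductive inference of formal languages from positive data. *Inf. Control*, 1980.

D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

A. Atserias. On digraph coloring problems and treewidth duality. *European J. Combin.*, 2008.

B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *JCSS*, 1995.

V. Dalmau and J. Pearson. Closure functions and width 1 problems. *CP*, 1999.

I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

P. Erdős. Graph theory and probability. *Canad. J. Math.*, 1959.

T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.*, 1998.

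E. M. Gold. Language identification in the limit. *Inf. Control*, 1967.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

V. Guruswami and R. Saket. Hardness of learning Boolean functions from label proportions. *FSTTCS*, 2023.

J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.

A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. *JCSS*, 2004.

G. Kun, R. O'Donnell, S. Tamaki, Y. Yoshida, and Y. Zhou. Linear programming, width-1 CSPs, and robust satisfaction. *ITCS*, 2012.

B. Larose, C. Loten, and C. Tardif. A characterisation of first-order constraint satisfaction problems. *LMCS*, 2007.

J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 2001.

X. Li, A. Han, J. Jiang, and J. Gao. Contrastive identification and generation in the limit. *NeurIPS*, 2026a. arXiv:2605.06211.

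X. Li, A. Han, J. Jiang, and J. Gao. Characterizing language generation in the limit: Finite witnesses and a separation-width hierarchy. arXiv:2609.10525, 2026b.

N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

Y. Makhija and R. Saket. Weak to strong learning from aggregate labels. arXiv:2411.06200, 2024.

J. Nešetřil and C. Tardif. Duality theorems for finite structures. *J. Combin. Theory Ser. B*, 2000.

D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

R. Saket. Learnability of linear thresholds from label proportions. *NeurIPS*, 2021.

R. Saket. Algorithms and hardness for learning linear thresholds from label proportions. *NeurIPS*, 2022.

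S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*, 2011.

## Appendix

## A Omitted Proofs from Section 4

*Proof of Lemma 4.2.* For an excluded label, call a maximizing $M$ in the definition of $v_j$ its *witness*.

*The sets decrease.* Suppose $a\notin S_j(x)$ with $1\le j<L$, and use its witness $M$ at level $j+1$. Replacing $\delta_j$ by $\delta_{j+1}$ adds the term $(\delta_{j+1}-\delta_j)\Lambda[MQP_x]$, which is at least $-\xi_0$ by (1). So $v_{j+1}(x,a)\ge-4\xi_j\ge-\xi_{j+1}$, and $a\notin S_{j+1}(x)$ by (2).

*The sets are nonempty.* Suppose $S_L(x)=\varnothing$, with witnesses $M_a$. For each $a$, use the multiplier $Q=\prod_{b\ne a}M_b\in\mathcal K_{T-t_L}$. Put $W=\prod_aM_a$. Summing the resulting inequalities gives
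$$(1-\kappa\delta_L)\,\Lambda[WP_x]\le3\kappa\xi_L.$$
Here $\kappa\delta_L=1/2$. Also $WP_x\in\mathcal K^+_{T+1}$, so (1) and $\Lambda[1]=1$ give $\Lambda[WP_x]\ge\theta^{T+1}-\xi_0$. Hence
$$\theta^{T+1}\le6\kappa\xi_L+\xi_0<8\kappa\xi_L=\theta^{T+1},$$
a contradiction.

*Surviving labels extend.* Fix $j<L$, a position $i$ and a label $a$. Suppose that no tuple of $R$ has $a$ at position $i$ and has its entry in $S_j(x_l)$ at every other position $l$. We show that $a\notin S_{j+1}(x_i)$.

Let $E=\{(l,b):l\ne i,\ b\notin S_j(x_l)\}$, with witnesses $M_{l,b}$. Then $|E|\le\beta-1$, and $E$ is empty when $j=0$. Put
$$W=\prod_{(l,b)\in E}M_{l,b},\qquad \Pi_l=\prod_{l'\ne l}P_{x_{l'}}.$$
Expanding each $P_x$ as $\sum_bp_{x,b}$ gives the identity
$$\Pi_i(\delta_{j+1}P_{x_i}-p_{x_i,a})=C+\sum_{(l,b)\in E}\Pi_l(\delta_jP_{x_l}-p_{x_l,b})+\sum_{\bar a\in A^\rho}c_{\bar a}\,p_{\bar a},\tag{4}$$
where
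$$c_{\bar a}=\bigl(\delta_{j+1}-\delta_0-|E|\delta_j\bigr)+\bigl([\bar a\notin R]+\#\{l\ne i:a_l\notin S_j(x_l)\}-[a_i=a]\bigr).$$
The first bracket is nonnegative because $\delta_{j+1}=\beta\delta_j$. The second is nonnegative by our supposition. Also $c_{\bar a}\le r+1$.

Take any $Q\in\mathcal K_{T-t_{j+1}}$, multiply (4) by $WQ$, and apply $\Lambda$. We bound the three parts of the right side.

- Since $WQ\in\mathcal K_T$, the first part is at least $-\xi_0$ by (1).
- For $(l,b)\in E$, the product of $Q\Pi_l$ with the other $|E|-1$ witnesses lies in $\mathcal K_{T-t_j}$, because $t_{j+1}\ge|E|t_j+r$. So each term of the second part is at least $-3\xi_j$ by (2).
- Each $\kappa^\rho p_{\bar a}WQ$ lies in $\mathcal K_{T+r}$. So the third part is at least $-(r+1)\xi_0$ by (1).

The total is at least $-(3\beta+r+2)\xi_j\ge-\xi_{j+1}$. Since $W\Pi_i\in\mathcal K^+_{t_{j+1}}$, we get $v_{j+1}(x_i,a)\ge-\xi_{j+1}$. By (2), $a\notin S_{j+1}(x_i)$. Together with $S_{j+1}(x_i)\subseteq S_j(x_i)$, this proves $L$-consistency. □

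*Proof of Theorem 4.1.* Let $\Lambda^*$ be evaluation at $y=2w$. On a decisive point, the winning score at $2w$ is some $s\ge2$, and every other score has magnitude at most $s/2$. So each losing label $b$ satisfies
$$1+(y_b\cdot x)^{2m}\le2\cdot4^{-m}s^{2m},\qquad\text{and hence}\qquad p_{x,b}\le2\cdot4^{-m}P_x.$$
On a valid observation, every $\bar a\notin R$ contains a losing label. A union bound and the choice of $m$ give $C(2w)\ge0$. Thus $\Lambda^*[F]\ge0$ for every $F$ in
$$\mathcal F=\mathcal K_{T+r}\cup\{QC:Q\in\mathcal K_T\}.$$

Represent a functional by its values on the nonconstant monomials, and start from the zero vector. Write $\hat F$ for the vector of nonconstant coefficients of $F$. All degrees are constant, so there is a known bound $B=d^{O(1)}$ on the Euclidean norms of $\Lambda^*$ and of every $\hat F$ with $F\in\mathcal F$.

Minimizing $\Lambda$ over $\mathcal F$ amounts to two least-eigenvalue problems of polynomial size. On each observation, find a rational $F\in\mathcal F$ within $\xi_0/2$ of the minimum. If $\Lambda[F]>-\xi_0/2$, then (1) holds and we make no update. Lemma 4.2 gives (c).

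Otherwise $\langle\Lambda^*-\Lambda,\hat F\rangle\ge\xi_0/2$. We make the relaxation step [Agmon, 1954]
$$\Lambda\leftarrow\Lambda+\frac{\xi_0}{2B^2}\hat F .$$
It decreases $\|\Lambda-\Lambda^*\|^2$ by at least $\xi_0^2/(4B^2)$. Rounding to a fixed grid of sufficiently small inverse-polynomial mesh preserves half of this decrease. So there are at most $8B^4/\xi_0^2=d^{O(1)}$ updates, which is (b). The entries of $\Lambda$ always have $O(\log d)$ bits.

Finally, the inner minimum in $v_j(x,a)$ is the least eigenvalue of a matrix that depends affinely on the Gram matrix of $M$. So $v_j(x,a)$ is the maximum of a concave function, with polynomial Lipschitz constant, over the positive semidefinite matrices of trace one. The ellipsoid method approximates it to within $\xi_j$ in deterministic polynomial time [Grötschel et al., 1988]. This gives (a). □

## B Omitted Proofs from Section 5

*Proof of Lemma 5.2.* Let $I_0$ have $t$ variables, and put
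$$\Delta=\lceil2(t\ln\kappa+1)/\varepsilon^2\rceil,\qquad n'=\lceil1000(\Delta r^2)^g/\varepsilon\rceil .$$
Make $n'$ copies of each variable. Independently $\Delta n'$ times, draw a constraint from $\mu$ and replace the variable at each position by an independent uniform copy.

A fixed assignment satisfies each new constraint with probability at most $\mathrm{opt}(I_0,\mu)$. To see this, let $p_v$ be the distribution of its labels on the copies of $v$. Hoeffding's inequality and a union bound over $\kappa^{tn'}$ assignments now show that, except with probability $e^{-n'}$, none satisfies more than an $\mathrm{opt}(I_0,\mu)+\varepsilon/2$ fraction.

A potential cycle of length $\ell$ is specified by $\ell$ distinct constraints and two distinct positions in each. It is present with probability at most $(n')^{-\ell}$. So the expected number of cycles of length at most $g$ is at most $\sum_{\ell\le g}(\Delta r^2)^\ell\le2(\Delta r^2)^g$. With probability at least $0.995$, there are at most $\varepsilon n'/2$ of them.

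Delete one constraint from each. This raises the fraction satisfied by any assignment by at most $\varepsilon/2$. □

*Proof of Lemma 5.3.* Let $I'$ consist of the constraints contained in $Z_H$. If $u\in H$ and $\operatorname{dist}(u,v)\le N$, then every constraint on a shortest path from $u$ to $v$ lies in $I'$. So two variables in the same ball of radius $N$ are within distance $2N$ in $I'$.

Suppose $I'$ has a cycle, and take a shortest one. Distances along it equal distances in $I'$, since a shortcut would give a shorter cycle. Each ball therefore contains at most $4N+1$ of its variables. Its length is at most $k(4N+1)$, a contradiction. □

*Proof of Lemma 5.4.* Put $O_i=2G_i+1$, so that $1\le|O_i|\le3B$. Let $t$ be the least integer with $9^t\ge40K$, and define
$$E_{i,1}=\prod_{j=0}^{\lfloor\log3B\rfloor}(2^j+O_i)^{2t},\qquad E_{i,0}=\prod_{j=0}^{\lfloor\log3B\rfloor}(2^j-O_i)^{2t}.$$
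If $O_i>0$, then $E_{i,1}\ge1$, and every ratio $|2^j-O_i|/(2^j+O_i)$ is at most $1$. The ratio with $2^j\le O_i<2^{j+1}$ is at most $1/3$. Hence $E_{i,0}\le9^{-t}E_{i,1}$. The case $O_i<0$ is symmetric.

For a function $\varphi$ of the bits, put $F_z=\sum_{\bar c:\varphi(\bar c)=z}\prod_iE_{i,c_i}$. The error is at most $(1+9^{-t})^K-1\le1/20$. Altogether there are $2^K$ products, each of $O(Kt\log B)$ affine factors of norm at most $6B$. The degree and norm bounds follow. □

*Proof of Lemma 5.6.* Fix $s$ and $v$. All polynomials below are in the indicator variables of $\mathbf X$. The notation $\tilde O$ hides powers of $\log n$. The *cost* of a selector is the larger of its degree and the logarithm of its norm.

*Step 1: a given candidate set.* Fix $U\subseteq V$ with $|U|\le k$, and let $H_U$ be the set of its heavy members. Define $z_U=\sigma_{H_U}(v)$ if some $u\in H_U$ has $\operatorname{rad}(u)\ge\operatorname{dist}(u,v)$. Otherwise put $z_U=*$.

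Two comparisons decide whether $u$ is heavy. Consider the test $\operatorname{rad}(u)\ge j$ for the fixed number $j=\operatorname{dist}(u,v)$. It is false if $j>N$. Otherwise let $i=\lfloor j/2\rfloor$. The test is false when $J(X'_u)<\kappa bi$, and true when $J(X'_u)\ge\kappa b(i+1)$. So it is decided by comparing $J(X'_u)$ with the $\kappa b+1$ integers from $\kappa bi$ to $\kappa b(i+1)$.

Thus $z_U$ depends on $O(kb)=O(n/k^2)$ comparisons. Lemma 5.4 gives a selector $(F_{U,z})_{z\in A\cup\{*\}}$ for it, with error $1/20$ and cost $\tilde O(n/k^2)$. It involves only the ciphertexts at $U$. Let $B=2^{\tilde O(n/k^2)}$ bound the norms of all these selectors.

*Step 2: finding the heavy set.* Choose an integer $t=\tilde O(n/k^2)$ with $4^t\ge20B(|V|+1)^k$. Define
$$\omega_U=\tau^{2t(k-|U|)}\prod_{u\in U}Y_u^{2t},\qquad \Phi_z=\sum_{|U|\le k}\omega_UF_{U,z}.$$
The selector $(\Phi_z)$ has cost $\tilde O(kt)=\tilde O(n/k)$.

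Take a good configuration, with active set $U^*$ and heavy set $H\subseteq U^*$. All sets $U\supseteq H$ give the same value $z_U=z^*$. This value is $\sigma_H(v)$ if $v$ is covered, and $*$ otherwise. Since $|U^*|\le k$, we have $\Phi_{z^*}\ge\omega_{U^*}\ge1$.

The sets $U\supseteq H$ contribute at most $\Phi_{z^*}/20$ to $\sum_{z\ne z^*}\Phi_z$. Every other $U$ misses a heavy variable, so
$$\frac{\omega_U}{\omega_{U^*}}=\prod_{u\in U\setminus U^*}\Bigl(\frac{Y_u}\tau\Bigr)^{2t}\prod_{u\in U^*\setminus U}\Bigl(\frac\tau{Y_u}\Bigr)^{2t}\le4^{-t}.$$
Together these other sets contribute at most $(|V|+1)^kB4^{-t}\omega_{U^*}\le\Phi_{z^*}/20$. So $(\Phi_z)$ selects $z^*$ with error $1/10$.

*Step 3: uncovered variables.* If $v$ is not heavy, $J(X_v)$ lies in a fixed interval of $O(\tau/q)=O(n/\sqrt k)$ integers. Clip $J(X_v)$ to this interval and reduce it modulo $\kappa$. Lemma 5.4 gives a selector $(D_a)_{a\in A}$ for the result, valid at every input, with error $1/20$ and cost $\tilde O(n/\sqrt k)$. Put
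$$G_{v,a}=D_a\Phi_*+\Phi_a\sum_{a'\in A}D_{a'}.$$

Each product $D_{a'}\Phi_z$ occurs in exactly one $G_{v,a}$. The product of the two selected terms occurs in $G_{v,h(v,\mathbf X)}$, because an uncovered variable is not heavy. So on good configurations, $(G_{v,a})_a$ selects $h(v,\mathbf X)$ with error at most $1.05\cdot1.1-1<1/2$. Its cost is $\tilde O(n^{1-\delta/2})$. Each of its monomials involves the ciphertexts of at most $k+1$ variables.

*Step 4: the feature map.* Put $D=\lceil n^{1-2\delta/5}\rceil$, which exceeds that cost for large $n$. Use all features
$$\phi_i(v,\mathbf X)=[v=v']\cdot\mathfrak m(\mathbf X),$$
where $v'\in V$ and $\mathfrak m$ is a monomial of degree at most $D$ in the ciphertexts of at most $k+1$ variables. These features take values in $\{0,1\}$ and do not depend on $s$. Their number is at most $(|V|+1)^{k+2}n^{O(D)}$, which is less than $d$ for large $n$.

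We can write $G_{v,a}(\mathbf X)=\sum_ic_{a,i}\phi_i(v,\mathbf X)$ with integer coefficients satisfying $\sum_i|c_{a,i}|\le|V|2^D\le d$. Let $\Psi$ list the constant $1$ and then all $2\phi_i-1$, padded with ones. Let $w_a$ list $\sum_ic_{a,i}$ and then all $c_{a,i}$, padded with zeros. Then $w_a\cdot\Psi(v,\mathbf X)=2G_{v,a}(\mathbf X)$. So $w$ is a target, and on good configurations it is decisive with label $h(v,\mathbf X)$. □

## C Omitted Proofs from Section 6

*Proof of Lemma 6.1.* Suppose $M_\ell$ is satisfiable, and put $L=\ell+2$. Assume for contradiction that some $L$-consistent instance is unsatisfiable.

Apply Lemma 5.2 to it, with uniform $\mu$, small $\varepsilon$ and $g=2\ell+3$. The result is unsatisfiable, inherits $L$-consistency, and has no cycle of length at most $2\ell+3$. Let $I$ be a minimal unsatisfiable set of its constraints. Then $I$ is connected.

Suppose two variables of $I$ are at distance at least $\ell+2$. Choose a constraint $c$ containing the first and a constraint $c'$ containing the second. By minimality, some assignment $\varphi$ satisfies every constraint but $c'$, and some assignment $\psi$ satisfies every constraint but $c$. Consider the map
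$$v\mapsto\bigl(\min\{\ell,\operatorname{dist}(v,c)\},\ \varphi(v),\ \psi(v)\bigr),$$
where $\operatorname{dist}(v,c)$ is the distance to the nearest variable of $c$.

Within one constraint, the first coordinates differ by at most one. So every constraint other than $c$ and $c'$ goes to a constraint of $M_\ell$. The variables of $c$ go to layer $0$, where $\psi$ is ignored, and $\varphi$ satisfies $c$. The variables of $c'$ go to layer $\ell$, where $\varphi$ is ignored, and $\psi$ satisfies $c'$. So $c$ and $c'$ also go to constraints of $M_\ell$. Composing with a solution of $M_\ell$ solves $I$, which is impossible.

Hence $I$ has diameter at most $\ell+1$. A shortest cycle would then have length at most $2\ell+3$, so $I$ is cycle-free. Every variable is within distance $\ell+1<L$ of any root, which leaves room for unary constraints. Lemma 3.6 now shows that $I$ is satisfiable, a contradiction. □
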